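\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\rev}{\mathbf{r}}
\newcommand{\loss}{\mathbf{l}}
\newcommand{\est}{\tilde{\mathbf{l}}}
\newcommand{\aavg}{\alpha_{\mathrm{avg}}}

\title{A First-Moment Proof of No-Regret Learning\\ in Partially Observed Repeated Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidder who loses an auction can often tell that some of her other bids would have lost too. Karaca, Sessa, Leidi and Kamgarpour showed that multiplicative weights with this feedback has expected regret at most $\sqrt{2(K/\aavg)T\log K}$, for $K$ bids, $T$ rounds and average feedback information $\aavg$. We give a short self-contained proof with the same constant. We apply each update gradually and bound how far the probability of a bid can fall along the way. The resulting inequality is linear in the loss estimates, so their unbiasedness finishes the proof. No auxiliary regret lemma, quadratic Taylor bound or second moment is needed.
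\end{abstract}

\section{Introduction}

Participants in repeated auctions, such as electricity markets, usually learn more than the payoff of the bid they submitted. If a supplier's offer is rejected, for example, a more expensive offer would have been rejected as well. \citet{karaca} use such observations in an extension of the \textsc{Exp3} algorithm of \citet{auer}. Their main theorem replaces the number of actions $K$ in the bandit bound $\sqrt{2KT\log K}$ by $K/\aavg$ outside the logarithm, where $\aavg\geq1$ measures the extra feedback. Their proof quotes the second-order regret bound for multiplicative weights and then computes two moments of the loss estimator.

This note proves the theorem from the update rule alone. The idea is that the ratio of the probability of playing an action to the probability of observing it limits how fast that action loses weight. This limit is determined before the bidder draws her action, and so only the mean of the estimator enters. The only numerical inequality used is $e^{-x}\geq1-x$.

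The ingredients come from earlier work. Continuous interpolation of exponential weights is the method of \citet{sorin} and \citet{kwon}, and \citet{chen} apply it under partial feedback. Following the logarithm of the comparator's weight is the relative-entropy argument of \citet{freund}. The bound on the fall of a probability is a version of a drift inequality used for delayed and cooperative bandits \citep{cesa,baron}. Bounding one factor of a squared estimate by its largest possible value already occurs in \citet{auer}. The closest proof we know is that of \citet{gyorgy}, who apply the drift inequality at the end of each update and obtain a constant larger by $\sqrt2$. What we add is to apply it throughout the update. This recovers the constant and removes their need for a separate regret bound. The regret bound itself is not new: its untuned form is also Lemma~1 of \citet{alon}.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} contains the theorem, its complete proof and a comparison with earlier proofs, and Section~\ref{sec:conc} concludes. The appendix, which the proof does not use, shows that an assumption implicit in the original statement is necessary.

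\section{Preliminaries}\label{sec:pre}

\subsection{Repeated Auction Framework}

Fix a bidder with $K\geq2$ actions (bid functions) and a horizon $T$. In round $t$, the opponents' bids and the market rules determine the utility of each action. Utilities are rescaled to losses, giving a vector $\loss_t\in[0,1]^K$.

The bidder draws an action $k_t$ from a mixed strategy $\w_t$ and learns the losses of a set of actions $\mathcal{O}_t$. If her bid is accepted, then $\mathcal{O}_t=\{k_t\}$. Otherwise $\mathcal{O}_t$ is a set of losing actions that contains $k_t$.

We write $\Prob_t$ and $\E_t$ for probability and expectation given the earlier rounds and the opponents' bids in round $t$. Bids are simultaneous, so $\Prob_t(k_t=i)=\w_t[i]$. The \emph{revelation probability} of action $i$ is
\[
\rev_t[i]=\Prob_t(i\in\mathcal{O}_t)\geq\w_t[i].
\]
As in the original theorem, the bidder is assumed to know these probabilities when she updates her strategy.

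\subsection{No-Regret Learning}

\begin{definition}[Regret]
The regret against action $k$ and the regret are, respectively,
\[
R(T,k)=\sum_{t=1}^T\bigl(\loss_t[k_t]-\loss_t[k]\bigr),
\qquad
R(T)=\max_k R(T,k).
\]
\end{definition}

Regret is thus measured in rescaled units, as it is in the proof of \citet{karaca}. The opponents are \emph{oblivious} if their bids are chosen in advance, and \emph{adaptive} if they may react to earlier rounds.

The multiplicative weights algorithm takes a learning rate $\eta>0$, starts from $\w_1[i]=1/K$, and uses an estimate $\est_t$ of $\loss_t$ to set
\begin{equation}\label{eq:mwu}
\w_{t+1}[i]\propto\w_t[i]\,e^{-\eta\est_t[i]}.
\end{equation}

\section{Regret Bound from Partially Observed Data}\label{sec:main}

\subsection{Extended \textsc{Exp3} Algorithm and Its Analysis}

The four cases of the estimator in \citet[Eq.~(4)]{karaca} can be written as
\begin{equation}\label{eq:est}
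\est_t[i]=\frac{\loss_t[i]}{\rev_t[i]}\,\mathbf{1}\{i\in\mathcal{O}_t\}.
\end{equation}
The indicator has conditional mean $\rev_t[i]$, so
\begin{equation}\label{eq:props}
0\leq\est_t[i]\leq\frac1{\rev_t[i]}
\qquad\text{and}\qquad
\E_t\bigl[\est_t[i]\bigr]=\loss_t[i].
\end{equation}

\begin{definition}[Average feedback information]
Let $\alpha_t^i=\rev_t[i]/\w_t[i]\geq1$, and let $\aavg$ be the harmonic mean of these ratios:\footnote{The explicit formulas in \citet[Sections~3.2 and~3.3]{karaca} set $\rev_t[i]=\w_t[i]$ for actions not revealed in round $t$. That convention leaves \eqref{eq:est} unchanged and can only decrease $\aavg$, so Theorem~\ref{thm:main} covers it too.}
\[
\sum_{t=1}^T\sum_{i=1}^K\frac1{\alpha_t^i}=\frac{KT}{\aavg}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let the bidder use \eqref{eq:mwu} with the estimator \eqref{eq:est}. For any opponents and every action $k$,
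\begin{equation}\label{eq:main}
\E[R(T,k)]\leq\frac{\log K}{\eta}+\frac{\eta KT}{2}\,\E\Bigl[\frac1{\aavg}\Bigr].
\end{equation}
For oblivious opponents, the same bound holds for $\E[R(T)]$. If $\hat\alpha>0$ is a number with $\E[1/\aavg]\leq1/\hat\alpha$ and $\eta=\sqrt{2\hat\alpha\log(K)/(KT)}$, then the bound is at most
\[
\sqrt{2\,(K/\hat\alpha)\,T\log K}.
\]
\end{theorem}

\begin{proof}
Move from $\w_t$ to $\w_{t+1}$ along the path
\[
\w_{t,s}[i]=\frac{\w_t[i]\,e^{-s\est_t[i]}}{\sum_j\w_t[j]\,e^{-s\est_t[j]}},
\qquad 0\leq s\leq\eta.
\]
By \eqref{eq:props} and $e^{-x}\geq1-x$, the denominator is at most $1$ and the numerator is at least $\w_t[i](1-s/\rev_t[i])$. Hence $\w_{t,s}[i]\geq\w_t[i]-s/\alpha_t^i$, and
\[
\frac{d}{ds}\log\w_{t,s}[k]
=\sum_i\w_{t,s}[i]\,\est_t[i]-\est_t[k]
\geq\sum_i\Bigl(\w_t[i]-\frac{s}{\alpha_t^i}\Bigr)\est_t[i]-\est_t[k].
\]
Integrate over $s$ and sum over $t$. The left side gives $\log(\w_{T+1}[k]/\w_1[k])\leq\log K$, so
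\[
\frac{\log K}{\eta}\geq
\sum_t\biggl(\sum_i\Bigl(\w_t[i]-\frac{\eta}{2\alpha_t^i}\Bigr)\est_t[i]-\est_t[k]\biggr).
\]
The coefficients of $\est_t$ are bounded and determined before $k_t$ is drawn. By \eqref{eq:props}, taking expectations therefore replaces $\est_t$ with $\loss_t$. This is \eqref{eq:main}, because $\sum_i\w_t[i]\loss_t[i]=\E_t\bigl[\loss_t[k_t]\bigr]$ and $\sum_{t,i}\loss_t[i]/\alpha_t^i\leq KT/\aavg$.

For oblivious opponents, take $k$ to be the best action, after conditioning on their bids if these are random. The last claim follows by substituting $\eta$.
\end{proof}

\subsection{Relation to the Original Statement}

Theorem~1 of \citet{karaca} is the case $\hat\alpha=\aavg$, which reads
\[
\E[R(T)]\leq\sqrt{2\,(K/\aavg)\,T\log K}.
\]
Two conventions are implicit there. First, $\aavg$ is treated as a constant, since it determines the input $\eta$. In general it is random, and Theorem~\ref{thm:main} allows this. Second, the losses are treated as fixed in advance, since the original proof begins by moving the best action's total loss outside the expectation. Against adaptive opponents, \eqref{eq:main} still holds for each action, but the bound on $\E[R(T)]$ is false.

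\begin{proposition}\label{prop:adaptive}
For every sufficiently large $T$, there is an auction with $K=2$, $\aavg=1$ and an adaptive opponent in which the prescribed rate $\eta=\sqrt{\log(2)/T}$ gives $\E[R(T)]\geq T/10$.
\end{proposition}

The proof is in Appendix~\ref{app:adaptive}.

\subsection{Comparison with Earlier Proofs}

The standard route \citep{bubeck,alon,karaca} rests on the second-order bound
\[
\sum_{t,i}\w_t[i]\,\est_t[i]-\sum_t\est_t[k]
\leq\frac{\log K}{\eta}+\frac\eta2\sum_{t,i}\w_t[i]\,\est_t[i]^2.
\]
Its most compact derivation known to us follows the comparator's log-weight, bounds the logarithm of the normalizer, and expands the exponential to second order. See \citet[Proposition~A.4]{zhang} for a recent variant. One then computes the first and second moments of the estimator.

The look-ahead route of \citet{gyorgy}, taken without delays, avoids the quadratic expansion. However, it needs a regret bound for a fictitious player who uses $\w_{t+1}$ in round $t$, as well as the second moment. It also gives $\eta$ in place of $\eta/2$, so it does not reach the constant of the theorem. Table~\ref{tab:compare} lists what each route uses.

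\begin{table}[ht]
\centering
\caption{Ingredients of the proofs and the leading constant after tuning $\eta$.}\label{tab:compare}
\smallskip
\begin{tabular}{lllc}
\toprule
Route & Inequalities invoked & Moments of $\est_t$ & Constant\\
\midrule
Second-order & $\log x\leq x-1$, \ $e^{-x}\leq1-x+x^2/2$ & first, second & $\sqrt2$\\
Look-ahead & look-ahead regret bound, \ $e^{-x}\geq1-x$ & first, second & $2$\\
This note & $e^{-x}\geq1-x$ & first & $\sqrt2$\\
\bottomrule
\end{tabular}
\end{table}

The earlier continuous-time proofs control the interpolation error by other means. \citet{kwon} use strong convexity, which here produces $\|\est_t\|_\infty^2$ and loses the factor $\w_t[i]$ needed to offset small revelation probabilities. \citet{chen} use local norms defined by the Hessian of the regularizer. In our proof, the inequality $\w_{t,s}[i]\geq\w_t[i]-s/\alpha_t^i$ does this work.

The standard proof is already short, so the saving is more in ingredients than in lines. In place of the omitted steps we differentiate once and integrate a linear function, which supplies the factor $1/2$.

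\section{Conclusion}\label{sec:conc}

The regret bound for the extended \textsc{Exp3} algorithm follows, with its exact constant, from the range and the mean of the loss estimates. The proof also gives the feedback ratios a direct meaning: a partial update of size $s$ removes at most $s/\alpha_t^i$ of probability from action $i$. Averaging this amount over the update and summing over actions and rounds gives the term $\eta KT/(2\aavg)$.

\appendix
\section{Proof of Proposition~\ref{prop:adaptive}}\label{app:adaptive}

The example exploits the known large fluctuations of \textsc{Exp3} \citep[Ch.~11]{lattimore}. \citet{dani} give a related adaptive lower bound for the version with explicit exploration.

\begin{proof}
Both actions will always be accepted, so $\rev_t=\w_t$ and $\aavg=1$. Let $y=\w_t[2]/\w_t[1]$, which starts at $1$ and which the opponent can compute from past play. Playing action~1 at loss $c$ raises $\log y$ by $\eta c(1+y)$. Playing action~2 at loss $c$ lowers it by $\eta c(1+1/y)$.

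\emph{First phase.} The loss vector is $(c,0)$, with $c=1$ unless playing action~1 would carry $y$ from strictly below to strictly above one of the levels $T^{2/3}$ and $T$. In that case $c$ is reduced so that $y$ would land on the first such level. For large $T$ we have $\eta T^{2/3}\geq\log T$, so $y$ passes from $T^{2/3}$ to $T$ in one jump. The phase ends in the round $\tau$ in which action~1 is played with $y=T$. To define $\tau$, let the phase run beyond the horizon if necessary.

The successive values of $y$ are deterministic, and the wait at value $y$ is geometric with mean $1+y$. Consider the jumps that bring $y$ to $T$. Each unreduced jump raises $\log y$ by $\eta$ times its mean wait, so these jumps take expected time at most $\log(T)/\eta$ in total. There are at most two reduced jumps, both starting from $y\leq T^{2/3}$. Thus $y$ reaches $T$ in expected time $O(T^{2/3})$. The final wait is geometric with mean $1+T$, and therefore
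\[
\Prob(\tau\leq T/4)\longrightarrow1-e^{-1/4}>0.22
\qquad\text{as }T\to\infty.
\]

\emph{Second phase.} After round $\tau$, the loss vector is $(0,1)$. At the start of this phase, $\log y=\log T+\eta(1+T)$. While $y\geq T$, each round lowers $\log y$ by at most $\eta(1+T)/T$. Hence $y\geq T$ until the horizon, and the number $N$ of plays of action~1 in this phase satisfies $\E[N]\leq1$.

We always have $R(T)\geq R(T,2)\geq-N$. If $\tau\leq T/4$, then also
\[
R(T)\geq R(T,1)\geq-\tau+(T-\tau-N)\geq T/2-N.
\]
It follows that $\E[R(T)]\geq(T/2)\,\Prob(\tau\leq T/4)-1\geq T/10$ for large $T$.

\emph{The auction.} At most four loss vectors occur. Take two suppliers with unit capacity and zero cost, and a demand of two units, so that both are always accepted. Give the opponent one bid for each loss vector, and pay the bidder one minus the prescribed loss. The framework of \citet{karaca} allows this, since payments may be any function of the bid profile.
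\end{proof}

\end{document}
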